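# On the Integrality Gap of Network Synthesis with Several Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hau, Hirai and Tsuchimura proved that network synthesis for a normal skew-supermodular requirement has a half-integral optimum when the cost is a tree metric. We ask how much integrality can cost when one network must meet $m$ such requirements, one at a time, and the edge-cost is arbitrary.

The answer is a factor of order $\sqrt m$. An integral network of cost $O(\sqrt m)$ times the fractional optimum always exists. It can be found in polynomial time if each requirement has a separation oracle. Conversely, for every $k$, a factor $\Omega(\sqrt m)$ can be necessary for $1/k$-integral networks, even when each requirement is a single-commodity flow. The upper bound rests on a Lipschitz extension theorem for products of $m$ trees.

## 1 Introduction

Let $K_V$ be the complete graph on a finite set $V$, with an edge-cost $a:E(K_V)\to\mathbf R_+$. A *capacity* is a function $x:E(K_V)\to\mathbf R_+$. Its cost is $a(x):=\sum_e a(e)x(e)$, and $x(\delta X)$ is the total capacity between $X$ and $V\setminus X$. A *requirement* is a function $f:2^V\to\mathbf Z_+$ with $f(\emptyset)=0$ and $f(X)=f(V\setminus X)$ for all $X$. We say that $x$ *covers* $f$ if $x(\delta X)\ge f(X)$ for all $X$.

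The problem NSP$[f]$ is to find a cheapest capacity covering $f$. We write $\mathrm{opt}(f)$ for its value and INSP$[f]$ for its integer version.

A requirement is *skew-supermodular* if
$$f(X)+f(Y)\le\max\{f(X\cap Y)+f(X\cup Y),\ f(X\setminus Y)+f(Y\setminus X)\}\quad(X,Y\subseteq V),$$
and it is *normal* if
$$f(X\cup Y)\le f(X)+f(Y)\quad(X\cap Y=\emptyset).$$
Both properties hold for the pairwise flow requirements of Gomory and Hu [11]. They also hold for $X\mapsto|b(X)|$, where $b\in\mathbf Z^V$ has sum zero. A capacity covers this function exactly when it supports a flow with supplies and demands $b$.

A *tree metric* is a cost $a=\sum_{X\in\mathcal F}l(X)1_{\delta X}$, where $\mathcal F$ consists of the bipartitions given by the edges of a tree and $l$ gives their lengths. Hau, Hirai and Tsuchimura extended the Gomory–Hu theorem as follows.

**Theorem 1.1** ([13]). *If $f$ is normal skew-supermodular and $a$ is a tree metric, then $\mathrm{opt}(f)=\sum_{X\in\mathcal F}l(X)f(X)$, and a half-integral capacity attains this value.*

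For other costs half-integrality fails, but Jain's theorem [14] still gives an integral solution of cost at most $2\,\mathrm{opt}(f)$.

Suppose now that the network has to serve $m$ scenarios $f_1,\dots,f_m$, only one of which occurs at a time. It must then cover
$$f:=\max\{f_1,\dots,f_m\}.$$
Taking a maximum preserves normality but not skew-supermodularity. Solving the scenarios separately gives an integral solution of cost at most $2m\,\mathrm{opt}(f)$. We ask how much of this loss is necessary, and whether half-integral capacities, or some other fixed denominator, can avoid it.

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that the following hold for every $m\ge1$.*

(1) *If $f$ is the maximum of $m$ normal skew-supermodular requirements, then for every edge-cost,* INSP$[f]$ *has a solution of cost at most $C\sqrt m\,\mathrm{opt}(f)$.*

(2) *For every $k\ge1$ there is an instance with $f=\max_{i\le m}|b_i|$ and $\mathrm{opt}(f)>0$ in which every capacity that covers $f$ and has values in $\frac1k\mathbf Z$ costs at least $c\sqrt m\,\mathrm{opt}(f)$.*

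In (2), each scenario by itself is a minimum cost flow problem and has an integral optimum.

The order $\sqrt m$ comes from nodes that carry no requirement. For $m\le2$ and metric costs, such nodes never reduce the fractional optimum [3, 9, 16]. We determine, up to a constant, how much they can save for larger $m$.

**Theorem 1.3.** *Let $a$ be a metric on a finite set $W\supseteq V$. Let $f$ be the maximum of $m$ skew-supermodular requirements on $V$, and put $\hat f(Z):=f(Z\cap V)$ for $Z\subseteq W$. Then*
$$\mathrm{opt}(f)\le720\sqrt m\ \mathrm{opt}(\hat f).$$
*For every $m$ there is an instance with $f=\max_{i\le m}|b_i|$ and $\mathrm{opt}(f)\ge\frac17\sqrt m\,\mathrm{opt}(\hat f)>0$.*

Normality is not needed in Theorem 1.3. We have not tried to optimize constants.

Section 2 compares these results with earlier work and states two applications. Section 3 contains the proofs.

## 2 Related work and application

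**Related work.** For $f=\max_i|b_i|$, the problem INSP$[f]$ is known as *single-commodity robust network design*. It is NP-hard already for three scenarios [22], and instances with integrality gap tending to $2$ are given in [1]. Probabilistic tree embeddings [8], which are also used in [13], lead to bounds logarithmic in $|V|$. We know of no earlier bound that is sublinear in $m$ and independent of $|V|$, and of no earlier proof that the gap of this problem is unbounded.

That requirement-free nodes can be bypassed is the *parsimonious property* of Goemans and Bertsimas [9]. Bertsimas and Teo [3] extended it to cut-covering problems. Király [16] proved it for the maximum of two skew-supermodular functions; see also the statement in [19, Theorem A.2]. Using his theorem on pairs of scenarios gives a factor $\lceil m/2\rceil$ in Theorem 1.3.

Removing nodes while preserving cuts is dual to extending Lipschitz maps. This is well known from vertex sparsification [6, 20]. For $m$ flow scenarios the relevant target space is $\ell_1^m$, whose projection constant has order $\sqrt m$ by Grünbaum [12]. The lower bound in Theorem 1.3 is a discrete version of that fact and of the linearization argument of Lindenstrauss [18].

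For skew-supermodular scenarios the target is a product of $m$ trees. Such a product may span a space of arbitrarily large dimension, so the linear theory does not apply. Lemma 3.1 obtains the order $\sqrt m$ for these products. It combines the classical extension by random signs with a thresholding step, and joins the scales in the manner of Whitney, as in [15].

Our rounding lemma (Lemma 3.3) adapts the charging method for light spanners of Borradaile, Le and Wulff-Nilsen [4] and of Le and Solomon [17]. Cut sparsifiers take the place of sparse spanners.

**Application to approximation algorithm.** A *separation oracle* for $f_i$ takes a capacity and either confirms that it covers $f_i$ or returns a violated cut. For pairwise flow requirements and for $|b|$, maximum flow computations provide such an oracle.

**Theorem 2.1.** *Let $f$ be the maximum of $m$ normal skew-supermodular requirements, each given by evaluation and separation oracles. For rational edge-costs, there is a polynomial time $O(\sqrt m)$-approximation algorithm for* INSP$[f]$.

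By Theorem 1.2 (2), this order is the best possible relative to $\mathrm{opt}(f)$. For tree metrics the dependence on $m$ disappears, and the formula of Theorem 1.1 remains correct up to a constant.

**Theorem 2.2.** *Let $f$ be any normal requirement, and let $a=\sum_{X\in\mathcal F}l(X)1_{\delta X}$ be a tree metric. The optimal values of* NSP$[f]$ *and* INSP$[f]$ *both lie between $\sum_{X\in\mathcal F}l(X)f(X)$ and an absolute constant times this sum.*

## 3 Proof

Rerouting the capacity of an edge along a path between its ends decreases no cut and preserves denominators. We may therefore assume that $a$ is a metric, with zero distances allowed. Maps into $\mathbf R^d$ are called Lipschitz with respect to the $\ell_1$-norm unless another norm is named. We use three published results.

* **(M)** [21] There is a constant $C_0\ge1$ such that every 1-Lipschitz map from a subset of a weighted tree into a Banach space has a $C_0$-Lipschitz extension to the tree.
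* **(S)** [2] For a weighted graph on $N$ nodes, one can find in polynomial time a reweighted subgraph with $O(N)$ edges in which every cut has between one and two times its original value.
* **(F)** [10] If a capacity $x$ has value at least $1$ on every cut separating one of some given pairs, then a forest connecting these pairs, of cost at most $2a(x)$, can be found in polynomial time.

We also use the following identity, valid for every capacity $x$ and every real function $\psi$ on the nodes:
$$\sum_{zz'}x(zz')\,|\psi(z)-\psi(z')|=\int_{\mathbf R}x(\delta\{\psi>t\})\,dt.\tag{3.1}$$

There are three lemmas. The first is the extension theorem.

**Lemma 3.1.** *Let $a$ be a metric on a finite set $W$, and let $\emptyset\ne V\subseteq W$. Let $\mathcal L$ be the disjoint union of $m$ laminar families on $V$, with weights $\pi(X)>0$. Define $\Phi:V\to\mathbf R^{\mathcal L}$ by $\Phi(v)_X:=\pi(X)$ if $v\in X$, and $\Phi(v)_X:=0$ otherwise. If $\Phi$ is 1-Lipschitz, then it has a $720\sqrt m$-Lipschitz extension to $W$.*

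*Proof.* Represent each family by a rooted tree in which $X$ is an edge of length $\pi(X)$. Each $v\in V$ is placed so that its root path consists of the edges $X\ni v$. We regard edges as intervals.

We first construct, for each $s>0$, a map $\Psi_s:W\to\mathbf R^{\mathcal L}$ with the following property. Whenever $z,z'$ are within distance $s$ of the same $v\in V$,
$$\|\Psi_s(z)-\Phi(v)\|_1\le11\sqrt m\,s,\qquad\|\Psi_s(z)-\Psi_s(z')\|_1\le14\sqrt m\,a(zz').\tag{3.2}$$

Put $\rho:=s/\sqrt m$. Let $Q$ be the set of points of the $m$ trees whose depth is a multiple of $\rho$, including the roots. The *band* of $q\in Q$ consists of the points below $q$ at distance in $(0,\rho]$ from it. Let $h_q(v)$ be the length of the part of the root path of $v$ in this band. The bands are disjoint, so $h:V\to[0,\rho]^Q$ is 1-Lipschitz. For each $v$, at most $m$ coordinates of $h(v)$ lie strictly between $0$ and $\rho$.

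Define a linear map $A:\mathbf R^Q\to\mathbf R^{\mathcal L}$ as follows. It sends the unit vector of a root to zero. For any other $q$, take the segment of length $\rho$ directly above $q$. The image of the unit vector of $q$ lists the lengths of the intersections of this segment with the edges, divided by $\rho$. Then $A$ is 1-Lipschitz. In each tree, $Ah(v)$ accounts for all of the root path of $v$ except a total length of at most $\rho$. Hence
$$\|Ah(v)-\Phi(v)\|_1\le m\rho.$$

For $\varepsilon\in\{\pm1\}^Q$, the function $\langle\varepsilon,h(\cdot)\rangle$ is 1-Lipschitz on $V$. It has the 1-Lipschitz extension
$$F_\varepsilon(z):=\min_{v\in V}\{\langle\varepsilon,h(v)\rangle+a(vz)\}.$$
Put $D(z):=\mathrm E[\varepsilon F_\varepsilon(z)]$, where $\varepsilon$ is uniformly random. Then $D=h$ on $V$, and Bessel's inequality gives
$$\|D(z)-D(z')\|_2\le a(zz').$$
Let $\theta(t):=\max\{0,\min\{\rho,3t-\rho\}\}$, applied coordinatewise, and define $\Psi_s:=A\circ\theta\circ D$.

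Suppose $a(zv)\le s$. At most $9s^2/\rho^2=9m$ coordinates of $D(z)$ differ from those of $h(v)$ by more than $\rho/3$. Therefore $\theta(D(z))$ agrees with $h(v)$ outside $10m$ coordinates. It follows that $\|\Psi_s(z)-\Phi(v)\|_1\le11m\rho$, which is the first inequality of (3.2).

If also $a(z'v)\le s$, then $\theta(D(z))$ and $\theta(D(z'))$ agree outside $20m$ coordinates. Since $\theta$ is 3-Lipschitz, Cauchy–Schwarz bounds their $\ell_1$-distance by $3\sqrt{20m}\,a(zz')$. This proves (3.2).

We now join the scales. For $j\in\mathbf Z$, let $\omega_j$ be the function on $(0,\infty)$ that is $1$ at $2^j$, is $0$ at the other powers of two, and is linear between consecutive powers. These functions sum to $1$, and $\omega_j(r)>0$ only if $r/2<2^j<2r$. Moreover,
$$\sum_j|\omega_j(r)-\omega_j(r')|\le4(r'-r)/r\quad(0<r\le r').$$
Let $r(z)$ be the distance from $z$ to $V$. If $r(z)=0$, give $z$ the value of $\Phi$ at a nearest node of $V$. Otherwise put
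$$\Psi(z):=\sum_j\omega_j(r(z))\,\Psi_{2^{j+2}}(z).$$
By (3.2), $\|\Psi(z)-\Phi(v)\|_1\le88\sqrt m\,r(z)$ for a node $v\in V$ nearest to $z$.

Take $z,z'$ with $r:=r(z)\le r':=r(z')$. Put $d:=a(zz')$, and let $v,v'$ be their nearest nodes in $V$. If $d\ge r$, then $r'\le2d$ and $a(vv')\le4d$, so
$$\|\Psi(z)-\Psi(z')\|_1\le(264\sqrt m+4)\,d.$$
If $d<r$, then both points are within $2r$ of $v$, and all scales $2^{j+2}$ used for them lie in $(2r,16r)$. We have
$$\Psi(z)-\Psi(z')=\sum_j\omega_j(r)\bigl(\Psi_{2^{j+2}}(z)-\Psi_{2^{j+2}}(z')\bigr)+\sum_j\bigl(\omega_j(r)-\omega_j(r')\bigr)\bigl(\Psi_{2^{j+2}}(z')-\Phi(v)\bigr).$$
By (3.2), its norm is at most $14\sqrt m\,d+(4d/r)\cdot176\sqrt m\,r=718\sqrt m\,d$. □

The second lemma splits an instance into well-connected parts. Let $f$ be normal. Normality and symmetry give
$$|f(X\cup Y)-f(X)|\le f(Y)\quad(X\cap Y=\emptyset).\tag{3.3}$$
Call $U\subseteq V$ *null* if $f(U)=0$. By (3.3), adding or removing a null set does not change $f$. For a null set $U$, the restriction of $f$ to subsets of $U$ is therefore a requirement on $U$, and
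$$f^U(Z):=f(Z\cap U)$$
is a requirement on $V$. If a null set $P$ is partitioned into null sets $U$, then $f^P\le\sum_Uf^U$.

**Lemma 3.2.** *Let $f$ be normal, let $Q$ be null, and let $x$ cover $f^Q$. Then $Q$ has a partition into null sets $U$, with capacities $x_U$ covering $f^U$, such that*

(1) $\sum_Ua(x_U)\le4a(x)$, *and*

(2) $x(\delta Z)\ge1/10$ *whenever $Z$ separates two nodes of the same part.*

*Proof.* We use induction on $|Q|$, the empty case being trivial. Write $x[S]$ for the restriction of $x$ to the edges inside $S$. We have
$$2x[S](\delta Z)=x(\delta(Z\cap S))+x(\delta(S\setminus Z))-x(\delta S).\tag{3.4}$$

Choose an inclusion-minimal set $S\subseteq V$ that meets $Q$ and has $x(\delta S)<1/5$. Such a set exists because $V$ qualifies. The set $U:=S\cap Q$ is null, since $f$ is integer-valued. Minimality and (3.4) give (2) for $U$.

Fix $o\in U$. Obtain $x'$ from $x$ by deleting the edges inside $S$ and, for each edge of $\delta S$, moving its end in $S$ to $o$. For $Z\ni o$, minimality gives $x(\delta(Z\cap S))\ge x(\delta S)$. By submodularity of cuts,
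$$x'(\delta Z)=x(\delta(Z\cup S))\le x(\delta Z).$$
Thus no cut has increased. Since $U$ is null, the equality also shows that $x'$ covers $f^{Q\setminus U}$. By induction, it suffices to find $x_U$ with $a(x_U)\le4(a(x)-a(x'))$.

For $t\ge0$, let $S_t:=\{u\in S\mid a(ou)\le t\}$. Let $\ell(t)$ be the capacity between $S_t$ and $S\setminus S_t$, and let $p(t)$ be the capacity between $S\setminus S_t$ and $V\setminus S$. From $x(\delta S_t)\ge x(\delta S)$ we get $\ell(t)\ge p(t)$. With $\gamma:=a(x[S])$, the triangle inequality gives
$$\int_0^\infty\ell\le\gamma,\qquad a(x)-a(x')\ge\gamma-\int_0^\infty p.$$
Call $t$ *free* if $\ell(t)\le2/5$, and let $\beta$ be the integral of $\ell$ over the free values. For other values, $p(t)<1/5<\ell(t)/2$. Hence $\int p\le\beta+(\gamma-\beta)/2$, and
$$a(x)-a(x')\ge(\gamma-\beta)/2.\tag{3.5}$$

The sets $S_t$ with $t$ free form a chain ending in $S$. They divide $S$ into layers $L$, each with $x(\delta L)<2/5+2/5+1/5=1$. Thus every $L\cap Q$ is null.

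Let $\varphi:=f(Z\cap L\cap Q)\ge1$. Both $x(\delta(Z\cap L))$ and $x(\delta(L\setminus Z))$ are at least $\varphi$. So (3.4) gives $2x[L](\delta Z)>2\varphi-1\ge\varphi$. Consequently $x_U:=2\sum_Lx[L]$ covers $f^U$.

Only edges joining different layers contribute to $\beta$, and their total cost is at least $\beta$. Hence $a(x_U)\le2(\gamma-\beta)$, and (3.5) finishes the proof. □

The third lemma rounds a capacity without reference to any requirement.

**Lemma 3.3.** *Let $\tau$ be the cost of a minimum spanning tree of the metric $a$ on $V$. For every capacity $x$ there is an integral capacity $y$ with*
$$y(\delta X)\ge x(\delta X)\quad(X\subseteq V),\qquad a(y)=O(a(x)+\tau).$$
*For rational data it can be found in polynomial time.*

*Proof.* We may assume $\tau>0$. Put $n:=|V|$ and $D_j:=200^j\tau/n^2$. Subdivide the spanning tree into $O(n^2)$ edges of length at most $D_0$. Extend $a$ to the new nodes by shortest paths in the subdivided $K_V$.

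We may use the new nodes when constructing $y$. To remove them afterwards, route $y$ along the subdivided $K_V$ and give each original edge the least capacity of its segments. This does not increase the cost. Each cut of $V$ then has the value that one of its extensions had before.

*A cheap graph.* We construct connected graphs $H_1,H_2,\dots$, starting from the subdivided tree $H_1$. Let $B$ be their union. The edges of $H_j$ will have length at most $D_j$, and each node of $V$ will be within $B$-distance $4D_{j-1}$ of $H_j$. We stop at the first index $J$ with $a(H_J)\le6D_J$.

For $j<J$, partition the edges of $H_j$ into connected *pieces* of total length between $D_j$ and $3D_j$. To do so, detach edge-ends until $H_j$ is a tree, and root it. At a lowest node with length at least $D_j$ below it, one can remove branches of total length in $[D_j,2D_j)$. Repeat until at most $3D_j$ remains. There are at least three pieces.

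Two pieces *touch* if they share a node. Let $\Gamma$ be the graph on the pieces in which two are adjacent if their distance is at most $9D_{j-1}$. Choose a maximal collection of node-disjoint copies of $K_{1,3}$ in $\Gamma$. Every other piece of degree at least three has a neighbor in one of these copies. Attach it to that neighbor, and call the resulting forest $S$. Extend $S$ to a spanning tree $T$ of $\Gamma$, using only touching pairs. Let $b_j$ be the number of leaves of $T$.

A tree with at least two nodes has $2+\sum\max\{\deg-2,0\}$ leaves. A component of $S$ with $4+p$ nodes has at least $\max\{3,p\}$ leaves, so it contributes at least $(4+p)/7$ to this sum. Adding edges cannot decrease the sum. Hence $S$ has at most $7b_j$ nodes.

Call a piece *special* if it belongs to $S$ or is a leaf of $T$. There are at most $8b_j$ special pieces. Any other piece has degree two in both $\Gamma$ and $T$, and so touches all its neighbors.

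Form $H_{j+1}$ from the pieces that are not leaves of $T$. For each edge of $S$ between non-touching pieces, add a link of length at most $9D_{j-1}$ joining them. The graph $H_{j+1}$ is connected and meets every piece. Every node of $V$ is thus within $B$-distance $4D_{j-1}+3D_j\le4D_j$ of it.

The links cost at most $63b_jD_{j-1}\le b_jD_j/2$, and the discarded pieces cost at least $b_jD_j$. Therefore $a(H_{j+1})\le a(H_j)-b_jD_j/2$, and
$$\sum_{j<J}b_jD_j\le2\tau,\qquad a(B)\le2\tau.\tag{3.6}$$

*Rounding.* Round up the edges of length at most $D_0$, at an extra cost of at most $\tau$. Every other edge $uv$ satisfies $D_{j-2}<a(uv)\le D_{j-1}$ for some $j\ge2$. We reroute it along a walk of length $O(D_j)=O(a(uv))$.

If $j\ge J$, such a walk exists in $B$. If $j<J$, then $u$ and $v$ are within $B$-distance $4D_{j-1}$ of two pieces that are equal or adjacent in $\Gamma$. If these pieces are equal or touch, the walk again exists in $B$. Otherwise both are special. Fix one representative node in each special piece. Route through $B$ to the two representatives, and use one direct edge between them, of length at most $7D_j$.

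For each $j$, these direct edges form a weighted graph on at most $8b_j$ nodes. Replace it by the subgraph from (S), which has $O(b_j)$ edges. The total weight at most doubles, as the singleton cuts show. The resulting capacity has cost $O(a(x)+\tau)$, and no cut has decreased. Rounding it up adds at most $a(B)+\sum_jO(b_jD_j)$, which is $O(\tau)$ by (3.6). □

**Proof of Theorem 1.3, upper bound.** By LP duality, $\mathrm{opt}(f)$ is the maximum of
$$\sum_i\sum_X\pi_i(X)f_i(X)\quad\text{subject to}\quad\sum_i\sum_X\pi_i(X)1_{\delta X}\le a\text{ on }E(K_V),\quad\pi_i\ge0,$$
where $X$ ranges over nonempty proper subsets of $V$. Choose an optimum minimizing $\sum_{i,X}\pi_i(X)|X||V\setminus X|$.

Suppose two sets in the support of one $\pi_i$ cross. By skew-supermodularity, we can move weight to their intersection and union, or to their two differences, without losing feasibility or optimality. This decreases the last sum, a contradiction. After complementing the sets that contain a fixed node, each support is therefore laminar.

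The dual constraint says that the map $\Phi$ of Lemma 3.1 is 1-Lipschitz. Let $\Psi$ be its extension, and let $x$ cover $\hat f$. Consider the coordinate of $\Psi$ belonging to a set $X$ in the $i$-th family. For $0<t<\pi_i(X)$, the set where this coordinate exceeds $t$ meets $V$ exactly in $X$. Applying (3.1) to all coordinates gives
$$720\sqrt m\,a(x)\ge\sum_{zz'}x(zz')\|\Psi(z)-\Psi(z')\|_1\ge\sum_{i,X}\pi_i(X)f_i(X)=\mathrm{opt}(f).\qquad\square$$

**Proof of Theorem 1.2 (1).** Let $x$ be optimal for NSP$[f]$. Apply (F) to $10x$ and to all pairs whose minimum cut under $x$ is at least $1/10$. We obtain a spanning forest of cost at most $20a(x)$. Let $P$ range over the node sets of its components.

Apply Lemma 3.2 with $Q=V$. By (2), each $P$ is a union of parts $U$. Thus $P$ is null, and $\sum_{U\subseteq P}x_U$ covers $f^P$. Hence
$$\sum_P\mathrm{opt}(f^P)\le4a(x).$$
The set $P$ is null for each $f_i$, so each $f_i$ restricts to a skew-supermodular requirement on $P$. Let $z_P$ be a cheapest capacity on $K_P$ covering these restrictions. Theorem 1.3 gives
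$$\sum_Pa(z_P)\le2880\sqrt m\,a(x).$$
Round each $z_P$ to $y_P$ by Lemma 3.3. The minimum spanning trees of the sets $P$ cost at most $20a(x)$ in total. Therefore $y:=\sum_Py_P$ has cost $O(\sqrt m)\,a(x)$. It covers $f$ because $f\le\sum_Pf^P$. □

**Algorithm for Theorem 2.1.** The preceding proof uses Lemmas 3.1 and 3.2 only in the analysis. The algorithm is as follows.

**step 1:** Solve NSP$[f]$, obtaining $x$.

**step 2:** Use (F) to connect all pairs whose minimum cut under $x$ is at least $1/10$.

**step 3:** On each component $P$, solve the fractional problem for the restriction of $f$ to $P$.

**step 4:** Round these solutions by Lemma 3.3 and output their sum.

Steps 1 and 3 use the ellipsoid method. For separation in step 3, put capacity $\sum_vf(\{v\})$ on every edge inside $V\setminus P$ and zero on $\delta P$, and call the original oracles. By normality this value is at least $\max f$. A violated cut therefore does not split $V\setminus P$, and its intersection with $P$ is violated for the restriction. □

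**Proof of the lower bounds in Theorems 1.2 and 1.3.** Put $M:=2^m$ and $L:=4mM$. Index the coordinates of $\mathbf Z^M$ by $\sigma\in\{\pm1\}^m$, and define $\lambda:\mathbf Z^m\to\mathbf Z^M$ by $\lambda(t)_\sigma:=\langle\sigma,t\rangle$. Khintchine's inequality gives
$$\|\lambda(t)\|_1\ge M\|t\|_2/\sqrt3\ge\kappa\|t\|_1,\qquad\kappa:=M/\sqrt{3m}.$$
Let $V:=\{\lambda(t)\mid t\in\{0,\dots,L\}^m\}$, and call its members *terminals*. The map $\Phi(\lambda(t)):=\kappa t$ is 1-Lipschitz for the grid distance.

Let $I:=\{0,\dots,L-1\}^m$. For each $t\in I$ with $t_i=0$, scenario $b_i$ has a unit supply at $\lambda(t)$ and a unit demand at $\lambda(t+Le_i)$.

*A fractional solution.* Put $\eta:=(2M)^{-M}$. For each such $t$ and each $w\in\{1,\dots,2M\}^M$, scenario $i$ sends $\eta$ units along
$$\lambda(t)\to\lambda(t)+w\to\lambda(t+e_i)+w\to\cdots\to\lambda(t+Le_i)+w\to\lambda(t+Le_i).$$
The first and last legs follow shortest grid paths, each of length at most $2M^2$. Separate capacity for these legs, over all scenarios, costs at most $mL^{m-1}\cdot4M^2=ML^m$.

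Each middle leg starts at some $\lambda(t')+w$ with $t'\in I$. It changes every coordinate by $\pm1$, and we make the changes in a fixed order. Its edge in direction $\sigma$ has lower end $\lambda(t')+w+u_{i,\sigma}$, where $u_{i,\sigma}\in\{-1,0,1\}^M$ does not depend on $t'$ or $w$.

For every $t'\in I$, every $w'\in\{0,\dots,2M+1\}^M$ and every $\sigma$, add capacity $\eta$ to the edge in direction $\sigma$ with lower end $\lambda(t')+w'$. This one capacity carries the middle legs of any scenario. It costs $ML^m(1+1/M)^M\le3ML^m$. Let $G$ be a finite box of the grid containing $V$ and all these edges. We have a fractional solution on $G$ of cost at most
$$4ML^m.\tag{3.7}$$

*A lower bound.* Let $y$ cover all $|b_i|$ on some node set containing $V$. Suppose $\Phi$ has an extension $\Psi$ with $\|\Psi(z)-\Psi(z')\|_1\le C'a(zz')$ on the support of $y$. For $0<\xi<\kappa L$, the set $\{\Psi_i>\xi\}$ contains all demands of $b_i$ and none of its supplies. Its cut has capacity at least $L^{m-1}$. By (3.1),
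$$C'a(y)\ge m\cdot\kappa L\cdot L^{m-1}=\sqrt{m/3}\;ML^m.\tag{3.8}$$
If $y$ uses only terminals, we may take $C'=1$. Since $4\sqrt3<7$, comparing (3.7) and (3.8) proves the lower bound in Theorem 1.3.

*Passing to a covering graph.* Choose a finite $N$-fold covering graph $\tilde G$ of $G$ with girth greater than $k\sqrt m\,ML^m$. To see that one exists, lift each edge $e=uv$ to the edges $(u,\zeta)(v,\zeta+1_e)$ for $\zeta\in\mathbf Z_2^{E(G)}$. A cycle in the lift projects to a closed non-backtracking walk that uses each edge an even number of times. So the girth at least doubles, and we can iterate.

Obtain $G^*$ from $\tilde G$ by identifying the $N$ nodes above each terminal. Our instance has the nodes of $G^*$, its shortest path metric as cost, and the scenarios $b_i$. Dividing the above flows and capacities equally among the $N$ lifts shows that $0<\mathrm{opt}(f)\le4ML^m$.

Let $y$ cover $f$ and have values in $\frac1k\mathbf Z$. We may assume that it is routed on $G^*$ and that $a(y)\le\sqrt m\,ML^m$, since otherwise we are done. Its support has at most $k\sqrt m\,ML^m$ edges, so these edges form a forest in $\tilde G$.

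In each tree of this forest, $\Phi$ defines a 1-Lipschitz map on the nodes above terminals, because projection to $G$ does not increase distances. Extend these maps by (M). The extensions agree on nodes above the same terminal, so they define an extension of $\Phi$ to $G^*$, with arbitrary values at unused nonterminals. Thus (3.8) holds with $C'=C_0$, and
$$a(y)\ge\frac{\sqrt m}{7C_0}\,\mathrm{opt}(f).\qquad\square$$

**Proof of Theorem 2.2.** The lower bound follows by summing the constraints for $X\in\mathcal F$ with weights $l(X)$.

Let $W$ be the node set of the tree. Give each tree edge capacity $f(X)$, where $X$ is one side of its bipartition of $V$. This capacity costs $\sum l(X)f(X)$, and it covers $\hat f$. Indeed, root the tree outside $Z\subseteq W$ and take a lowest tree edge of $\delta Z$. Moving the subtree below it to the other side removes this edge from the cut. By (3.3), it changes $\hat f(Z)$ by at most the capacity of the edge. Repeating this reduces $Z$ to the empty set.

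On subsets of a tree, (M) can replace Lemma 3.1 in the proof of Theorem 1.3, and no uncrossing is needed. The upper bound there then holds with constant $C_0$ for every requirement. In particular, $\mathrm{opt}(f)\le C_0\sum l(X)f(X)$. With the same replacement, the proof of Theorem 1.2 (1) gives an integral solution of cost $O(\mathrm{opt}(f))$. □

**Remark 3.4.** If $f(X)\ge1$ for all nonempty proper subsets $X$, then $\tau\le2\,\mathrm{opt}(f)$ by (F). Lemma 3.3 then bounds the integrality gap by an absolute constant, whatever $f$ is. The growth in Theorem 1.2 is thus caused by null sets. Our lower bound instances are very large, and we have not determined the worst gap as a function of $|V|$.
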